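# Near-Optimal F-Designs from the Argmax Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

The F-design of Agarwal, Qian, Rakhlin and Zhang extends G-optimal design to non-linear classes. Their oracle-efficient algorithm has a guarantee in terms of the eluder dimension, and they ask whether the optimal value $\mathcal V^*$ can be approximated at a cost sublinear in the size of the design space. We show that for every convex class, $\widetilde{\mathcal O}(\mathcal V^*/\gamma^2)$ calls to their oracle give a design of value $(1+\gamma)\mathcal V^*$, once the regularization level is multiplied by $\mathcal O(\mathcal V^*/\gamma^3)$. The cost does not depend on the size of the design space or of the class. At the original level we obtain value $\mathcal O((\mathcal V^*)^2)$, and $\mathcal O_p((\mathcal V^*)^{2/p})$ for $p$-convex classes. We prove matching lower bounds in $\mathcal V^*$ for black-box algorithms that do not inspect a nearly linear number of points. For arbitrary classes of eluder dimension $d$, we improve the known guarantee to $\mathcal O(d\log(1/\epsilon_0))$ and show that this order is optimal.

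## 1. Introduction

A design specifies where to take measurements so that a model fitted to them is accurate everywhere. For linear models, the best worst-case prediction variance equals the dimension (Kiefer & Wolfowitz, 1960). One can approach this optimum by repeatedly adding the point that is currently predicted worst (Wynn, 1970; Khachiyan, 1996).

Agarwal et al. (2024) carry the criterion over to a general class $\mathcal F$ on a space $\mathcal X$. Their *F-condition number* compares uniform error with mean squared error under the design, up to a regularization level $\epsilon_0$. Its optimal value $\mathcal V^*$ controls their guarantees for confidence bands, bandits, reinforcement learning and active learning.

Their main algorithmic result, Theorem 4.2, does not reach $\mathcal V^*$. Given an oracle for the worst-predicted point, it produces a design of value

$$\mathcal O\big(d\log(1/\epsilon_0)\,(\log d+\log\log(1/\epsilon_0))\big),\tag{1}$$

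where $d$ is the eluder dimension at scale $\sqrt{\epsilon_0}$. This can be exponentially larger than $\mathcal V^*$. They also give a finite class on which Frank–Wolfe methods fail, and leave open how to approximate the optimal design at a cost sublinear in $|\mathcal X|$. To our knowledge, (1) is still the best general guarantee for this oracle. Appendix A discusses related work.

We make the following contributions.

- We compute **near-optimal designs for convex classes**. An averaged Frank–Wolfe method comes within a factor $1+\gamma$ of $\mathcal V^*$, at a larger regularization level. It uses only the points returned by the oracle, and both $\mathcal X$ and $\mathcal F$ may be infinite. The result extends to $p$-convex classes, such as weakly sparse linear models.
- We prove **matching lower bounds**. The dependence of the larger level on $\mathcal V^*$ is optimal. At the original level, the best guarantee available without a nearly exhaustive search of $\mathcal X$ is $\Theta_p((\mathcal V^*)^{2/p})$.
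- We find the **sharp eluder bound for arbitrary classes**. We remove the last factor of (1) and show that the remaining logarithm is necessary. Our bound also evaluates the eluder dimension at a coarser scale, which gives a polynomial improvement for Hölder classes.

| Class and level | Guarantee (1) | This paper | Lower bound |
|---|---|---|---|
| Convex, $\mathcal O(v/\gamma^3)\epsilon_0$ | none in terms of $v$ | $(1+\gamma)v$ | level $\Omega(v)\epsilon_0$ is needed |
| $p$-convex, $\epsilon_0$ | none in terms of $v$ | $\mathcal O_p(v^{2/p})$ | $(v/4)^{2/p}$ |
| Arbitrary, $\epsilon_0$ | $\mathcal O(dL\log(dL))$ | $\mathcal O(dL)$ | $\Omega(dL)$ |
| $\beta$-Hölder on $[0,1]^r$, $\beta<1$, $\epsilon_0$ | $\widetilde{\mathcal O}(\epsilon_0^{-r/(2\beta)})$ | $\mathcal O(\epsilon_0^{-r/(2\beta+r)})$ | same order (Agarwal et al., 2024) |

*Table 1.* Values of the computed designs. Here $v\ge1$ bounds the optimal value at level $\epsilon_0$, and $L=\log(1/\epsilon_0)$. The first two lower bounds concern black-box algorithms. The last two hold for every design.

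## 2. Preliminaries

Let $\mathcal F$ be a uniformly bounded class of at least two measurable real functions on $\mathcal X$, and let $\mathcal{DF}=\{f-f':f,f'\in\mathcal F\}$. A design is a probability measure $\rho$ on $\mathcal X$.

**F-condition number.** Write $\|h\|_\rho^2=\mathbb E_{x\sim\rho}h(x)^2$. For a level $\epsilon>0$, set

$$\mathcal V(\rho;\epsilon)=\sup_{x\in\mathcal X,\,h\in\mathcal{DF}}\frac{h(x)^2}{\epsilon+\|h\|_\rho^2},\qquad \mathcal V^*(\epsilon)=\inf_\rho\mathcal V(\rho;\epsilon).$$

The reciprocal

$$\frac1{\mathcal V(\rho;\epsilon)}=\inf_{0\ne h\in\mathcal{DF}}\frac{\epsilon+\|h\|_\rho^2}{\|h\|_\infty^2}\tag{2}$$

is an infimum of affine functions of $\rho$, and is therefore concave.

**The argmax oracle.** Given a finitely supported $\rho$ and a level $\epsilon$, a *$\kappa$-approximate oracle* returns a point $x$ for which some $h\in\mathcal{DF}$ satisfies

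$$\frac{h(x)^2}{\epsilon+\|h\|_\rho^2}\ge\frac{\mathcal V(\rho;\epsilon)}{\kappa}.$$

We call $h$ a *witness*. Our algorithms never see it. The exact oracle, with $\kappa=1$, is that of Agarwal et al. (2024, Section 4.2).

**Eluder dimension** (Russo & Van Roy, 2013). Pairs $(x_i,h_i)\in\mathcal X\times\mathcal{DF}$ form an *eluder sequence at threshold $\tau$* if, for every $i$,

$$|h_i(x_i)|>\tau\qquad\text{and}\qquad\sum_{j<i}h_i(x_j)^2\le\tau^2.$$

Every subsequence of an eluder sequence is again one. The dimension $\mathrm{dimE}(\mathcal F;\alpha)$ is the greatest length of such a sequence over all $\tau\ge\alpha$.

**Notation.** We write $\mathbb 1(x)$ for the point mass at $x$, and $[n]=\{1,\dots,n\}$. The iterated logarithm $\log^*$ is in base two.

## 3. Computing Near-Optimal Designs

### 3.1. Convex and $p$-convex Classes

**Definition 3.1.** For $p\in(0,1]$, let $\mathcal H_p$ consist of the finite sums $\sum_ic_ih_i$ with $h_i\in\mathcal{DF}$ and $\sum_i|c_i|^p\le1$. Define $\mathcal V_p^*$ as $\mathcal V^*$, with $\mathcal H_p$ in place of $\mathcal{DF}$. We call $\mathcal F$ *$p$-convex* if $\mathcal H_p=\mathcal{DF}$, in which case $\mathcal V_p^*=\mathcal V^*$.

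**Example 1** (Convex classes). Every convex class is $1$-convex. This covers Hölder balls, balls in reproducing kernel Hilbert spaces, bounded monotone functions, and convex hulls of bounded dictionaries.

**Example 2** (Weak sparsity). Linear predictors with coefficients in an $\ell_p$ ball form a $p$-convex class, because $\|\cdot\|_p^p$ is subadditive. For $p<1$ these classes are generally not convex.

### 3.2. Averaged Frank–Wolfe

Algorithm 1 uses the classical Frank–Wolfe update, which also appears in Appendix E.3 of Agarwal et al. (2024). We start from a single point, keep the step size constant, and average the iterates.

**Algorithm 1** Averaged Frank–Wolfe for F-design

> **Require:** any $x_0\in\mathcal X$, level $\epsilon$, step size $\eta$, horizon $T$.
>
> 1. Set $\rho_0=\mathbb 1(x_0)$.
> 2. For $t=1,\dots,T$, obtain $x_t$ from the oracle on $(\rho_{t-1},\epsilon)$, and set $\rho_t=(1-\eta)\rho_{t-1}+\eta\mathbb 1(x_t)$.
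> 3. Return $\bar\rho=\frac1T\sum_{t=0}^{T-1}\rho_t$.

**Theorem 3.2.** *Let $p,\gamma\in(0,1]$, $\epsilon_0>0$ and $v\ge\max\{1,\mathcal V_p^*(\epsilon_0)\}$. Put $q=2/p-1$ and $\theta=\gamma/11$. Run Algorithm 1 with a $\kappa$-approximate oracle and*

$$\eta=\frac\theta v,\qquad T=\Big\lceil\frac{4v}{\theta^2}\ln\frac{\kappa v}\theta\Big\rceil,\qquad \epsilon\ge\frac1\theta\Big(1+\frac{qv}{\theta^2}\Big)^q\epsilon_0 .$$

*Then $\bar\rho$ has at most $T$ support points, and*

$$\mathcal V(\bar\rho;\epsilon)\le(1+\gamma)\kappa v.$$

For a convex class and an exact oracle, the conclusion reads

$$\|f-f'\|_\infty^2\le(1+\gamma)\,v\,\|f-f'\|_{\bar\rho}^2+\mathcal O(v^2/\gamma^3)\,\epsilon_0\qquad\text{for all }f,f'\in\mathcal F.$$

So the mean squared error has nearly the same coefficient as under the optimal design, and only the additive term grows. The algorithm uses $T$ oracle calls and $\mathcal O(T^2)$ arithmetic operations. Neither count involves $|\mathcal X|$, $|\mathcal F|$ or the eluder dimension.

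For $\epsilon\ge\epsilon_0$ we have $\mathcal V(\rho;\epsilon_0)\le(\epsilon/\epsilon_0)\mathcal V(\rho;\epsilon)$. Taking $\gamma=1$ and the smallest permitted $\epsilon$ therefore gives a bound at the original level.

**Corollary 3.3.** *If $\mathcal F$ is $p$-convex and $v\ge\max\{1,\mathcal V^*(\epsilon_0)\}$, then $\mathcal O(v\log(2v))$ exact oracle calls yield a design with*

$$\mathcal V(\bar\rho;\epsilon_0)\le22v(1+121qv)^q=\mathcal O_p(v^{2/p}).$$

The proof of Theorem 3.2 treats the unseen witnesses as coordinates of a feature map. The existence of one good design bounds the effective dimension of this map under *every* design (Lemma B.1). This lets us use a log-determinant potential even though the oracle may never return a point in the support of the optimal design. A new coordinate arrives in each round, so we discount the older ones. Discounting keeps the required level independent of $T$, and is the reason that the value in Corollary 3.3 has no logarithmic factor.

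### 3.3. A Matching Lower Bound

A *black-box algorithm* knows $\mathcal X$ and the numerical parameters, and learns about $\mathcal F$ only through an exact oracle. It may be randomized and may query any level. We even allow it to evaluate the witnesses at points of its choice. Its queries and its output are lists of weighted points. It *touches* a point by listing it or by evaluating a witness there, so its running time is at least the number of points touched.

**Theorem 3.4.** *Let $p\in(0,1]$, let $v\ge6$ be an even integer, and put $\epsilon_0=(v/4)^{-2/p}$. Let $n\ge2$ satisfy $m:=\lceil4\epsilon_0^{-2}\ln n\rceil\le n$. Consider a black-box algorithm on $\mathcal X=[2n]$ that always touches at most $n/(3m)$ points. There is a $p$-convex class with values in $[-1,1]$ and $\mathcal V^*(\epsilon_0)\le v$, together with an exact oracle, for which the output $\hat\rho$ satisfies, with probability at least $2/3$,*

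$$\mathcal V(\hat\rho;\epsilon)=1/\epsilon\qquad\text{for every }\epsilon>0.$$

For fixed $v$ and $p$, this covers budgets up to order $|\mathcal X|/\log|\mathcal X|$. It has three consequences.

- At level $\epsilon_0$ the output has value $(v/4)^{2/p}$, which matches Corollary 3.3.
- A value of at most $2v$ requires $\epsilon\ge\frac18(v/4)^q\epsilon_0$, which matches the level in Theorem 3.2 for fixed $p$ and $\gamma$.
- As $p\to0$ with $v$ fixed, the value diverges. For arbitrary classes, no guarantee depending only on $\mathcal V^*$ is possible within such budgets.

## 4. The Sharp Eluder Bound

For arbitrary classes we return to the greedy algorithm of Agarwal et al. (2024). It selects

$$x_t\in\operatorname*{argmax}_{x\in\mathcal X}\ \sup_{h\in\mathcal{DF}}\frac{h(x)^2}{T\epsilon_0+\sum_{s<t}h(x_s)^2},\qquad t\in[T],\tag{3}$$

and outputs $\rho_T^{\rm gr}=\frac1T\sum_t\mathbb 1(x_t)$.

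**Theorem 4.1.** *Let $\epsilon_0>0$, $T\ge1$ and $\alpha=\sqrt{T\epsilon_0}$.*

1. *If $\sum_{k\ge1}\mathrm{dimE}(\mathcal F;2^k\alpha)\le T$, then $\mathcal V(\rho_T^{\rm gr};\epsilon_0)\le4T$.*
2. *If $\mathcal{DF}$ is closed under multiplication by $[0,1]$ and $\mathrm{dimE}(\mathcal F;\alpha)\le T$, then $\mathcal V(\rho_T^{\rm gr};\epsilon_0)\le T$.*

*In particular, suppose that $\mathcal F$ takes values in $[-1,1]$, $\epsilon_0<1/4$, and $d=\mathrm{dimE}(\mathcal F;\sqrt{\epsilon_0})\ge1$. Then $T=d\lceil\frac12\log_2(1/\epsilon_0)\rceil$ steps give value at most $4T$.*

The last statement removes the factor $\log d+\log\log(1/\epsilon_0)$ from both the value and the number of steps in their Theorem 4.2. Replacing the scale $\sqrt{\epsilon_0}$ by $\sqrt{T\epsilon_0}$ can save much more.

**Example 3** (Hölder classes). Fix $\beta\in(0,1)$ and $r\ge1$. Let $\mathcal F$ consist of the functions $f:[0,1]^r\to[-1,1]$ with $|f(x)-f(y)|\le\|x-y\|^\beta$. Then $\mathrm{dimE}(\mathcal F;\alpha)=\Theta(\alpha^{-r/\beta})$ as $\alpha\to0$, so (1) gives $\widetilde{\mathcal O}(\epsilon_0^{-r/(2\beta)})$. Part 2 gives value and support size $\mathcal O(\epsilon_0^{-r/(2\beta+r)})$. This is optimal, since $\mathcal V^*(\epsilon_0)=\Theta(\epsilon_0^{-r/(2\beta+r)})$ (Agarwal et al., 2024, Example 2).

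In general the remaining logarithm cannot be removed, even with unlimited computation.

**Theorem 4.2.** *Let $\epsilon_0\in(0,1/4)$, and let $d$ be an integer with $10\log^*(1/\epsilon_0)\le d\le\epsilon_0^{-1/8}$. There is a finite class with values in $[0,1]$ whose eluder dimension is at most $d$ at every scale, and for which*

$$\mathcal V^*(\epsilon_0)\ge\frac{d\log_2(1/\epsilon_0)}{768}.$$

## 5. Applications

Theorems 5.1 and 5.3 of Agarwal et al. (2024) assume that an optimal design is available. For convex classes, Algorithm 1 supplies a substitute. Below, $v\ge1$, the oracle is exact, $\gamma=1$, and $\epsilon=1342\,v\epsilon_0$. Each design costs $\mathcal O(v\log(2v))$ calls.

**Corollary 5.1** (Simultaneous confidence bands). *Suppose that $\mathcal F$ is convex and $\mathcal V^*(\epsilon_0)\le v$. For all $\widehat f,f^\star\in\mathcal F$,*

$$\|\widehat f-f^\star\|_\infty^2\le2v\big(\|\widehat f-f^\star\|_{\bar\rho}^2+1342\,v\epsilon_0\big).$$

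**Corollary 5.2** (Pure exploration for contextual bandits). *Let $f^\star\in\mathcal F$ be the mean reward. Suppose that for each context $z$, the class $\{f(z,\cdot):f\in\mathcal F\}$ is convex with $\mathcal V^*(\epsilon_0)\le v$, and let $\bar\rho_z$ be its computed design. If $\widehat f\in\mathcal F$ satisfies $\mathbb E_z\|\widehat f(z,\cdot)-f^\star(z,\cdot)\|_{\bar\rho_z}^2\le\mathbf{Est}$, then a policy $\pi$ that is greedy for $\widehat f$ satisfies*

$$\mathbb E_z\Big[\sup_af^\star(z,a)-f^\star(z,\pi(z))\Big]\le2\sqrt{2v(\mathbf{Est}+1342\,v\epsilon_0)}.$$

When $\epsilon_0\le\mathbf{Est}/v$, this is the rate $\mathcal O(\sqrt{v\,\mathbf{Est}})$ that Agarwal et al. obtain from the optimal design.

## 6. Discussion

**Dependence on accuracy.** Our lower bound determines the dependence on $v$ for fixed $p$ and $\gamma$. We do not know the best powers of $1/\gamma$ in the level or in the number of calls.

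**Access to the class.** Theorem 3.4 concerns the argmax oracle. An explicit description of $\mathcal F$ may permit better designs at the original level. Our upper bounds, like (1), do not address the cost of implementing the oracle.

**Very small eluder dimension.** Theorem 4.2 does not cover $d<10\log^*(1/\epsilon_0)$, and we make no claim of tightness there.

## A. Related Works

**Designs for general classes.** Wagenmaker & Foster (2023) and Pacchiano et al. (2024) bound the cost of exploration by the eluder dimension. Qin & Zhang (2026) add exploitation to the F-design objective, bound the resulting coefficient by a sequential extrapolation coefficient, and solve tractable relaxations for particular models. Grouping terms by dyadic scale is standard. It appears in Agarwal et al. (2024, Appendix E.2), and Pedramfar & Ravanbakhsh (2026, Lemma 7) bound a sum of ratios like those in (3) by a sum of eluder dimensions over scales. Both arguments pay an additional $\log T$. We avoid it by counting only the ratios that exceed a constant.

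**Linear and kernel designs.** The update in Algorithm 1 and its log-determinant analysis come from linear design (Wynn, 1970; Khachiyan, 1996). Camilleri et al. (2021) study regularized designs for kernel classes, and Huang et al. (2021) relate their eluder dimension to information gain. These works start from a given Hilbert space, which a general convex class does not provide. Lemma B.1 builds on the trace argument of Kiefer & Wolfowitz (1960). Lemma B.2 is standard; see Calandriello et al. (2017) for its second inequality. Discounted determinant potentials are used in non-stationary bandits (Russac et al., 2019). Greedy selection and determinants also underlie comparisons between widths in approximation theory (DeVore et al., 2013; Krieg et al., 2024).

**Game solvers.** By (2), optimal F-design is a zero-sum game. When $\mathcal X$ is finite and witnesses are available, multiplicative weights (Plotkin et al., 1995) approximates its value with a number of calls logarithmic in $|\mathcal X|$, but updates every point in every round. Hazan & Koren (2016) solve $N\times N$ games to fixed accuracy in time $\widetilde{\mathcal O}(\sqrt N)$, using a best-response oracle for each player. The second of these oracles is not available in our model.

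**Hidden informative points.** Theorem 3.4 adapts the cheating code of Jun & Zhang (2020), which Agarwal et al. (2024, Theorem E.4) use against Frank–Wolfe methods. To make it work for $p$-convex classes, we use incoherent sign vectors and Stechkin's tail estimate (see Foucart & Rauhut, 2013).

## B. Technical Tools

For a positive semidefinite matrix $S$, write $d_{\rm eff}(S)=\operatorname{tr}\big(S(I+S)^{-1}\big)$.

**Lemma B.1.** *Let $\phi:\mathcal X\to\mathbb R^n$ be bounded and measurable, and let $\lambda,\epsilon>0$. Suppose that some design $\rho^\star$ satisfies*

$$\langle c,\phi(x)\rangle^2\le v\big(\lambda\|c\|_2^2+\mathbb E_{\rho^\star}\langle c,\phi\rangle^2\big)\qquad\text{for all }c\in\mathbb R^n,\ x\in\mathcal X.$$

*Then every design $\mu$ satisfies $d_{\rm eff}\big(\epsilon^{-1}\mathbb E_\mu\phi\phi^\top\big)\le v(1+\lambda/\epsilon)$.*

**Proof.** Put $\Sigma=\mathbb E_{\rho^\star}\phi\phi^\top$ and $S=\epsilon^{-1}\mathbb E_\mu\phi\phi^\top$. Choosing $c=(\Sigma+\lambda I)^{-1}\phi(x)$ gives

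$$\phi(x)^\top(\Sigma+\lambda I)^{-1}\phi(x)\le v\qquad\text{for all }x.$$

Let $W=\Sigma(\Sigma+\lambda I)^{-1}$. Both $W$ and $I-W=\lambda(\Sigma+\lambda I)^{-1}$ are positive semidefinite. Averaging the display under $\rho^\star$ and under $\mu$ gives, respectively,

$$\operatorname{tr}W\le v,\qquad \operatorname{tr}\big(S(I-W)\big)\le v\lambda/\epsilon.$$

The matrix $K=S(I+S)^{-1}$ satisfies $K\preceq I$ and $K\preceq S$. Hence

$$\operatorname{tr}K=\operatorname{tr}(KW)+\operatorname{tr}\big(K(I-W)\big)\le v+v\lambda/\epsilon.\qquad\square$$

**Lemma B.2.** *For $S\succeq0$ and $a\ge0$,*

$$\ln\det(I+e^{-a}S)\ge\ln\det(I+S)-a\,d_{\rm eff}(S),$$

$$\ln\det(I+S)\le d_{\rm eff}(S)\big(1+\ln(1+\operatorname{tr}S)\big).$$

**Proof.** Let $s\in[0,\operatorname{tr}S]$ be an eigenvalue. For $a\ge0$, the derivative of $\ln(1+e^{-a}s)$ in $a$ is at least $-s/(1+s)$. Also,

$$\ln(1+s)=\frac{s\ln(1+s)+\ln(1+s)}{1+s}\le\frac s{1+s}\big(\ln(1+s)+1\big).$$

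Summing over the eigenvalues gives both claims. $\square$

## C. Proofs from Section 3

### C.1. Proof of Theorem 3.2

The output is supported on $x_0,\dots,x_{T-1}$. To bound its value, set

$$\xi=\theta\eta=\theta^2/v,\qquad R=\kappa v/\theta,\qquad \Gamma=(1+\theta)v.$$

**Step 1: Rescaling the witnesses.** Let $h_t$ be a witness for $x_t$, and write $V_t=\mathcal V(\rho_{t-1};\epsilon)\in(0,\infty)$. Since

$$\frac{\|h_t\|_\infty^2}{\epsilon+\|h_t\|_{\rho_{t-1}}^2}\le V_t\le\frac{\kappa\,h_t(x_t)^2}{\epsilon+\|h_t\|_{\rho_{t-1}}^2},$$

we have $0<\|h_t\|_\infty^2\le\kappa h_t(x_t)^2$. Define

$$\sigma_t=\min\Big\{1,\frac{\sqrt{R\epsilon}}{\|h_t\|_\infty}\Big\},\qquad u_t=\sigma_th_t,\qquad b_t=\frac{u_t(x_t)^2}{\epsilon+\|u_t\|_{\rho_{t-1}}^2}>0.$$

Then $\|u_t\|_\infty^2\le R\epsilon$. Using $\epsilon\sigma_t^{-2}\le\epsilon+\|h_t\|_\infty^2/R$, we get

$$\frac1{b_t}=\frac{\epsilon\sigma_t^{-2}+\|h_t\|_{\rho_{t-1}}^2}{h_t(x_t)^2}\le\frac\kappa{V_t}+\frac\kappa R=\frac\kappa{V_t}+\frac\theta v.\tag{4}$$

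**Step 2: Bounding the effective dimension.** Define

$$\phi_t(x)=\big(e^{-\xi(t-s)/2}u_s(x)\big)_{s\in[t]}\in\mathbb R^t,\qquad S_t=\epsilon^{-1}\mathbb E_{\rho_t}\phi_t\phi_t^\top,\qquad \Lambda=(1+q/\xi)^q.$$

Let $c\in\mathbb R^t$ be a unit vector. We apply Hölder's inequality with exponents $2/p$ and $2/(2-p)$, and then the bound $\sum_{j\ge0}e^{-yj}\le1+1/y$ for $y>0$. This gives

$$\sum_{s\le t}\big|c_se^{-\xi(t-s)/2}\sigma_s\big|^p\le\Big(\sum_{j\ge0}e^{-\xi j/q}\Big)^{pq/2}\le\Lambda^{p/2}.$$

Hence $\langle c,\phi_t\rangle/\sqrt\Lambda\in\mathcal H_p$.

For every $v'>v$, some design $\rho^\star$ satisfies $\|h\|_\infty^2\le v'(\epsilon_0+\|h\|_{\rho^\star}^2)$ on all of $\mathcal H_p$. By homogeneity in $c$, Lemma B.1 applies to $\phi_t$ with $v'$ and $\lambda=\Lambda\epsilon_0$. The assumption on $\epsilon$ says that $\lambda\le\theta\epsilon$. Letting $v'\downarrow v$ gives

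$$d_{\rm eff}(S_t)\le\Gamma\qquad\text{for all }t\in[T].\tag{5}$$

**Step 3: Progress in one round.** Let $\Psi_t=\ln\det(I+S_t)$. We take $S_0$ to be the empty matrix, so $\Psi_0=0$. Put

$$A_t=I+\frac{1-\eta}\epsilon\,\mathbb E_{\rho_{t-1}}\phi_t\phi_t^\top,\qquad a=\xi-\ln(1-\eta).$$

The leading $(t-1)\times(t-1)$ block of $A_t$ is $I+e^{-a}S_{t-1}$. The ratio of $\det A_t$ to the determinant of this block is $1/(A_t^{-1})_{tt}$, which is at least $1$ because $A_t\succeq I$. By Lemma B.2 and (5),

$$\ln\det A_t\ge\Psi_{t-1}-a\Gamma.$$

Next, $I+S_t=A_t+(\eta/\epsilon)\phi_t(x_t)\phi_t(x_t)^\top$. By Cauchy–Schwarz,

$$\frac1\epsilon\,\phi_t(x_t)^\top A_t^{-1}\phi_t(x_t)\ge\frac{u_t(x_t)^2}{\epsilon\,(A_t)_{tt}}=\frac{u_t(x_t)^2}{\epsilon+(1-\eta)\|u_t\|_{\rho_{t-1}}^2}\ge b_t.$$

The matrix determinant lemma now yields

$$\Psi_t\ge\Psi_{t-1}-a\Gamma+\ln(1+\eta b_t).\tag{6}$$

**Step 4: Summing over rounds.** We have $\operatorname{tr}S_T\le R(1+1/\xi)\le2\kappa v^2/\theta^3$. Lemma B.2, (5), the inequality $3e<1/\theta$, and the choice of $T$ give

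$$\Psi_T\le\Gamma\ln(3e\kappa v^2/\theta^3)\le4\Gamma\ln(\kappa v/\theta)\le\Gamma\xi T.$$

Since $\eta\le\theta\le1/11$, we also have $a\le\xi+\eta+\eta^2\le\eta(1+2\theta)$. Summing (6),

$$\frac1T\sum_{t=1}^T\ln(1+\eta b_t)\le\Gamma(\xi+a)\le\eta v(1+\theta)(1+3\theta).\tag{7}$$

For $y>0$, the inequality $\ln(1+y)\ge2y/(2+y)$ rearranges to $1/y\ge1/\ln(1+y)-1/2$. We apply it with $y=\eta b_t$, and then use the arithmetic–harmonic mean inequality and (7):

$$\frac1T\sum_{t=1}^T\frac1{b_t}\ge\frac1{v(1+\theta)(1+3\theta)}-\frac\eta2\ge\frac{1-4.5\,\theta}v.$$

Finally, the concavity of (2) and inequality (4) give

$$\frac\kappa{\mathcal V(\bar\rho;\epsilon)}\ge\frac1T\sum_{t=1}^T\frac\kappa{V_t}\ge\frac{1-5.5\,\theta}v=\frac{1-\gamma/2}v\ge\frac1{(1+\gamma)v}.\qquad\square$$

### C.2. Proof of Theorem 3.4

**The class.** Put $s=v/2$. There are vectors $a_1,\dots,a_m\in\{\pm1\}^n$ with

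$$\Big|\frac1m\sum_{i=1}^ma_{ij}a_{ik}\Big|\le\epsilon_0\qquad\text{for all }j\ne k.\tag{8}$$

Indeed, for independent uniform signs, Hoeffding's inequality bounds the failure probability of each pair by $2e^{-m\epsilon_0^2/2}\le2/n^2$, and there are fewer than $n^2/2$ pairs.

Choose distinct *hidden points* $y_1,\dots,y_m$ uniformly at random from $\{n+1,\dots,2n\}$. For $c\in\mathbb R^n$, define

$$f_c(j)=c_j\quad(j\in[n]),\qquad f_c(y_i)=\langle a_i,c\rangle/\sqrt s\quad(i\in[m]),$$

and let $f_c$ vanish elsewhere. The class $\mathcal F=\{f_c:\|c\|_p\le1/2\}$ is $p$-convex by Example 2. Every member of $\mathcal{DF}$ has the form $f_c$ with $\|c\|_1\le1$ and $\|c\|_p\le2^{1/p-1}$, so its sup norm is at most $1$. Also, $f_{e_j}\in\mathcal{DF}$ for every standard basis vector $e_j$.

**A good design exists.** Fix $f_c\in\mathcal{DF}$. Each entry of $c$ outside the $s$ largest in magnitude has magnitude at most $s^{-1/p}\|c\|_p$. The magnitudes of these entries therefore sum to at most

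$$\big(s^{-1/p}\|c\|_p\big)^{1-p}\|c\|_p^p=s^{1-1/p}\|c\|_p\le(s/2)^{1-1/p}=\tfrac s2\sqrt{\epsilon_0}.$$

Thus $\|c\|_1\le\sqrt s\,\|c\|_2+\frac s2\sqrt{\epsilon_0}$, and

$$\|f_c\|_\infty^2\le\max\big\{\|c\|_2^2,\ \|c\|_1^2/s\big\}\le2\|c\|_2^2+s\epsilon_0/2.$$

Let $\rho^\star$ be uniform on the hidden points. By (8) and $\|c\|_1\le1$, we have $s\|f_c\|_{\rho^\star}^2\ge\|c\|_2^2-\epsilon_0$. Therefore

$$\|f_c\|_\infty^2\le2s\|f_c\|_{\rho^\star}^2+(2+s/2)\epsilon_0\le v\big(\|f_c\|_{\rho^\star}^2+\epsilon_0\big),$$

which proves $\mathcal V^*(\epsilon_0)\le v$.

**The algorithm misses it.** Suppose that a design has fewer than $n$ support points, none of them hidden. Let $j$ be the least element of $[n]$ outside its support. Then $f_{e_j}$ vanishes on the support. At any level $\epsilon$, the pair $(j,f_{e_j})$ has ratio $1/\epsilon$, which is the largest possible. On such queries, let the oracle return this pair. On other queries, let it return any maximizer; one exists by compactness.

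Fix the algorithm's random bits. Until it touches a hidden point, its run does not depend on where those points are. It therefore follows a fixed sequence of at most $n/(3m)$ points, each of which is hidden with probability at most $m/n$. With probability at least $2/3$ it touches none of them, and the preceding paragraph gives $\mathcal V(\hat\rho;\epsilon)=1/\epsilon$ for all $\epsilon$. By averaging, some fixed placement of the hidden points has the same property. $\square$

## D. Proofs from Section 4

### D.1. Proof of Theorem 4.1

For $t\in[T+1]$, let

$$r_t=\sup_{x,h}\frac{h(x)^2}{\alpha^2+\sum_{s<t}h(x_s)^2}.$$

The sequence $r_t$ is non-increasing, and $\mathcal V(\rho_T^{\rm gr};\epsilon_0)=Tr_{T+1}$. If $r_{T+1}>C$, then by (3) there are a point $x_{T+1}$ and functions $h_1,\dots,h_{T+1}\in\mathcal{DF}$ with

$$h_t(x_t)^2>C\Big(\alpha^2+\sum_{s<t}h_t(x_s)^2\Big)\qquad\text{for all }t\in[T+1].\tag{9}$$

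**Part 1.** Suppose that (9) holds with $C=4$. Each $t$ has a unique $k\ge1$ with $2^k\alpha<|h_t(x_t)|\le2^{k+1}\alpha$. For this $k$,

$$\sum_{s<t}h_t(x_s)^2<h_t(x_t)^2/4\le(2^k\alpha)^2.$$

The terms that share a value of $k$ thus form an eluder sequence at threshold $2^k\alpha$. This gives $T+1\le\sum_{k\ge1}\mathrm{dimE}(\mathcal F;2^k\alpha)\le T$, a contradiction.

**Part 2.** Suppose that (9) holds with $C=1$. Put $w_t=\max\{\alpha^2,\sum_{s<t}h_t(x_s)^2\}$. The function $\alpha h_t/\sqrt{w_t}$ lies in $\mathcal{DF}$ and exceeds $\alpha$ in magnitude at $x_t$. Its squares at the earlier points sum to at most $\alpha^2$. Hence $\mathrm{dimE}(\mathcal F;\alpha)\ge T+1$, a contradiction.

**The final claim.** Each term of the sum in Part 1 is at most $d$, and it vanishes unless $2^k\alpha<2$. Since $\alpha\ge\sqrt{\epsilon_0}$, at most $\lceil\frac12\log_2(1/\epsilon_0)\rceil$ terms are non-zero. $\square$

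### D.2. Proof of Example 3

For $\alpha\le2$, divide the cube into $\mathcal O(\alpha^{-r/\beta})$ cells of diameter at most $(\alpha/4)^{1/\beta}$. Each $h\in\mathcal{DF}$ varies by at most $\alpha/2$ on a cell. In an eluder sequence at threshold $\tau\ge\alpha$, we therefore have $|h_i|>\tau/2$ throughout the cell of $x_i$. That cell contains at most three earlier terms, which proves the upper bound on $\mathrm{dimE}$.

For the lower bound with $\alpha\le1/2$, use the functions $(2\alpha-\|x-z\|^\beta)_+$, with the centers $z$ in a grid of spacing $(2\alpha)^{1/\beta}$. Each equals $2\alpha$ at its own center and vanishes at the others.

The class is convex, so Part 2 applies once $T\ge C(T\epsilon_0)^{-r/(2\beta)}$, where $C$ depends only on $r$ and $\beta$. Solving for $T$ gives the claim. $\square$

### D.3. Proof of Theorem 4.2

We place $m$ peaked functions at each of $K$ amplitudes and add a small background to each. The background is too weak to help a design, but it limits the length of eluder sequences that mix amplitudes.

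**The class.** Set

$$K=\lfloor\tfrac18\log_2(1/\epsilon_0)\rfloor,\qquad m=\lfloor d/6\rfloor,\qquad M=mK,\qquad \delta=1/(7M).$$

The hypotheses give $10\le d\le\epsilon_0^{-1/8}$. Hence $m\ge d/12$ and $K\ge\frac1{16}\log_2(1/\epsilon_0)$. Let $\mathcal X=\{0,\dots,K-1\}\times[m]$, and call the first coordinate of a point its *layer*.

Let $n_0=1$ and $n_{i+1}=2^{n_i}$, so that $n_i$ divides $n_{i+1}$. Let $J\le\log^*(1/\epsilon_0)$ be the least index with $n_J\ge K$. Layers $k$ and $l$ are in the same *$i$-block* if $\lfloor k/n_i\rfloor=\lfloor l/n_i\rfloor$. Write $\Delta(k,l)$ for the least $n_i$ for which this holds. For $x$ in layer $k$, define

$$g_x(x)=2^{-k},\qquad g_x(y)=\frac{2^{-k}}{\sqrt m\,\Delta(k,l)}\quad\text{for }y\ne x\text{ in layer }l.$$

Fix a bijection $\iota:\mathcal X\to[M]$. Let $\mathcal F$ consist of the constants $6\delta\iota(x)$ and the functions $6\delta\iota(x)+\delta g_x$, for $x\in\mathcal X$. All their values lie in $[0,1]$.

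**Every design has large value.** For any $y$, say in layer $l$,

$$\sum_x\frac{g_x(y)^2}{\|g_x\|_\infty^2}\le1+\sum_k\Delta(k,l)^{-2}\le1+\sum_{i\ge0}\frac1{n_i}\le3.$$

Using $M\le dK/6$ and $K\le2^K\le\epsilon_0^{-1/8}$, we also have

$$\sum_x\frac{\epsilon_0}{\delta^2\|g_x\|_\infty^2}\le49M^34^K\epsilon_0\le d^3\,32^K\epsilon_0\le1.$$

Averaging the ratio in (2) over the $M$ functions $\delta g_x\in\mathcal{DF}$ gives $1/\mathcal V(\rho;\epsilon_0)\le4/M$ for every $\rho$. Thus $\mathcal V^*(\epsilon_0)\ge M/4\ge d\log_2(1/\epsilon_0)/768$.

**The eluder dimension is small.** Consider any eluder sequence. A non-zero $h\in\mathcal{DF}$ that is not of the form $\pm\delta g_x$ has all its magnitudes in $[(6j-1)\delta,(6j+1)\delta]$ for some integer $j\ge1$. Then $\min_yh(y)^2>\|h\|_\infty^2/2$, so $h$ can occur only in the first two positions.

Delete those terms and divide by $\delta$. Up to signs, what remains is an eluder sequence of functions $g_x$ at some threshold $\tau>0$. Put $Q_k=2^{-k}/(\sqrt m\,\tau)$. We count its terms according to the layer $k$ of $x$.

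*Terms with $Q_k>1$.* Let $U_x=\{y:g_x(y)>\tau\}$. Distinct terms have distinct sets $U_x$, because the point of the earlier term belongs to its own set and not to that of the later term. Here $U_x$ consists of all layers $l$ with $\Delta(k,l)<Q_k$.

If $Q_k>n_J$, then $U_x=\mathcal X$. If $n_i<Q_k\le n_{i+1}$ for some $0\le i<J$, then $U_x$ is the $i$-block of $k$. For a fixed $i$, the layers $k$ in this range are consecutive, and there are at most $\log_2(n_{i+1}/n_i)\le n_i$ of them. They therefore meet at most two $i$-blocks. This case contributes at most $2J+1$ terms.

*Terms with $Q_k\le1$.* Now $g_x$ can exceed $\tau$ only at $x$. So the point of the term is $x$, and $Q_k^{-2}<m$. Suppose that layer $k$ supplies $N_k\ge1$ terms. The function of the last one is at least $Q_k\tau$ at each of the other $N_k-1$ points. Hence $N_k\le1+Q_k^{-2}\le2Q_k^{-2}$. The relevant numbers $Q_k^{-2}$ lie in a geometric progression of ratio $4$ and are less than $m$. This case contributes at most $8m/3$ terms.

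The original sequence therefore has length at most $2J+3+8m/3\le d/2+4d/9\le d$. $\square$

## E. Proofs from Section 5

For $p=\gamma=1$, Theorem 3.2 requires $\epsilon\ge11(1+121v)\epsilon_0$. This holds for $\epsilon=1342\,v\epsilon_0$, since $v\ge1$. The theorem then gives $\mathcal V(\bar\rho;\epsilon)\le2v$, which is Corollary 5.1.

For Corollary 5.2, the greedy choice implies that for every $z$ and $a$,

$$f^\star(z,a)-f^\star(z,\pi(z))\le2\|\widehat f(z,\cdot)-f^\star(z,\cdot)\|_\infty.$$

Apply Corollary 5.1 in each context, take the expectation over $z$, and use the concavity of the square root. $\square$
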